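# How Many Atoms Can One Ada-LISTA Weight Serve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned solvers such as ALISTA store a dual vector for each atom of an $n\times m$ dictionary. Ada-LISTA stores an $n\times n$ weight instead, and obtains the dual vectors by applying it to the atoms. Its known guarantees assume that a suitable weight exists. We ask whether one exists whenever ALISTA's guarantee holds, and how many weights are needed otherwise.

For generalized coherence $\mu$ and sparsity $\log^3m\lesssim s\lesssim1/\mu$, we prove that the worst-case number of weights needed to converge without false positives is $1+m\mu^4s^2$, up to logarithmic factors. At $\mu\approx n^{-1/2}$, one weight therefore serves about $n^2/s^2$ atoms. The upper bound uses indefinite weights and step sizes of alternating sign, and it covers dictionaries for which no weight meets the known conditions. The lower bound holds at every depth. We also construct dictionaries that are easy for ALISTA and on which Ada-LISTA needs nearly $n^{1/3}$ layers, even if each layer may activate $m/n^4$ arbitrary atoms.

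## 1. Introduction

In sparse coding we observe $y=Dx^*\in\mathbb R^n$, possibly with noise, and seek the representation $x^*$. The columns $d_1,\dots,d_m$ of the dictionary $D$ are its atoms. We take $x^*$ in
$$\mathcal X_s=\{x:\ \|x\|_0\le s,\ \|x\|_\infty\le1\}.$$
ISTA alternates a gradient step with the soft threshold $\mathcal S_\theta(t)=\operatorname{sign}(t)\max(|t|-\theta,0)$. LISTA (Gregor & LeCun, 2010) unfolds this iteration and learns its matrices. Its analytic version, ALISTA (Liu et al., 2019), runs
$$x_{k+1}=\mathcal S_{\theta_k}\big(x_k+A^T(y-Dx_k)\big),\qquad x_0=0, \tag{1}$$
where the columns $a_i$ of $A$ attain the *generalized coherence*
$$\tilde\mu(D)=\min_{A:\ a_i^Td_i=1\ \forall i}\ \ \max_{i\ne j}|a_i^Td_j| .$$
If $s\tilde\mu<1/2$, suitable thresholds give two conclusions. The iterates have no false positives, meaning $\operatorname{Supp}(x_k)\subseteq\operatorname{Supp}(x^*)$, and $\|x_k-x^*\|_\infty\le(2s\tilde\mu)^k$.

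Aberdam, Golts and Elad (2020) made the dictionary an input of the network. Their Ada-LISTA replaces $A$ by $WD$, where $W\in\mathbb R^{n\times n}$ is learned. They proved the same two conclusions, provided that $D^TW^TD$ is entrywise close to the identity.

This replaces $nm$ parameters by $n^2$. Experiments on Gaussian dictionaries show little loss (Aberdam et al., 2020; Chen et al., 2021), but the theory does not say which dictionaries admit a good $W$. We study the following question.

> Suppose only that $s\tilde\mu(D)$ is small, so that ALISTA works. Does some weight give Ada-LISTA the same two conclusions? If one weight is not enough, how many are?

**Main Contributions:**

- We show that $O(1+m\tilde\mu^4s^2\log m)$ weights suffice for every dictionary with $s\tilde\mu\le1/100$. When one weight suffices, the solver is single-weight Ada-LISTA with step sizes $+1,-1,+1,\dots$.
- We prove a lower bound that matches up to logarithmic factors. It holds on a single dictionary with unit-norm atoms, for arbitrary real weights chosen with full knowledge of that dictionary. With too few weights, a network without false positives returns zero on some signal of full amplitude, whatever its depth.
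- We show that a polynomial gap in depth remains when a very large number of false positives is allowed.

Solving the equations $Wd_i=a_i$ would serve $n$ atoms per weight. Our results show that the true number is about $1/(\tilde\mu^4s^2)$, which can be nearly $n^2$. Section 4 discusses earlier work and the origin of our tools.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $m\ge3$.

## 2. Proposed Method

Let $A$ attain $\tilde\mu(D)=\mu$. A first candidate for the weight is $W=\sum_la_la_l^T$. The $(i,j)$ entry of $D^TWD$ is then $\sum_l(a_l^Td_i)(a_l^Td_j)$. It contains about $m$ terms of size up to $\mu^2$, and these need not cancel.

Giving each summand a random sign reduces their total to about $\mu^2\sqrt m$. The price is that $D^TWD$ is now close to a diagonal matrix of signs $\epsilon_i$, so about half of the coordinates move in the wrong direction. Two steps of opposite sign repair this, because $(1-\epsilon_i)(1+\epsilon_i)=0$.

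**Definition 1 (Signed Ada-LISTA).** Given a partition $T_1,\dots,T_J$ of the atoms and signs $\epsilon_l\in\{\pm1\}$, let $W_j=\sum_{l\in T_j}\epsilon_la_la_l^T$. Starting from $x_0=0$, iterate
$$x_{k+1}=x_k+\sum_{j=1}^J\mathcal S_{\theta_k}\big((-1)^kD^TW_j(y-Dx_k)\big). \tag{2}$$
When $J=1$ we may use instead
$$x_{k+1}=\mathcal S_{\theta_k}\big(x_k+(-1)^kD^TW_1(y-Dx_k)\big). \tag{3}$$

Equation (3) is the single-weight scheme of Aberdam et al. (their Definition 2) with step sizes $\pm1$. Neither $A$ nor the signs are needed at inference time.

Our main lower bound applies to a much larger class.

**Definition 2 (Wrapped Network).** A *wrapped network with $J$ weights* $W_1,\dots,W_J\in\mathbb R^{n\times n}$ computes hidden vectors $h_0=0$ and
$$h_{k+1}=\mathcal S_{\theta_k}\big(\gamma_kD^TW_{j(k)}\,y+R_k(h_0,\dots,h_k)\big),\qquad 0\le k<K,$$
and returns $\hat x=R_K(h_0,\dots,h_K)$. The scalars $\gamma_k\in\mathbb R$, $\theta_k\ge0$ and the indices $j(k)$ are fixed. The $R_k$ are arbitrary maps that vanish at zero. All of these may depend on $D$.

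The network is *support-preserving* if $\operatorname{Supp}(h_k)\subseteq\operatorname{Supp}(x^*)$ for every $k$ whenever $y=Dx^*$ with $x^*\in\mathcal X_s$.

The single-weight scheme, the two-matrix scheme and Ada-LFISTA of Aberdam et al. all have $J=1$, since only one of their matrices multiplies $y$. Iteration (2) has $J$ weights, with one hidden vector per summand.

## 3. The Capacity of a Weight: Theoretical Study

We begin with the upper bound, which is proved in Appendix A.

**Theorem 1 (Signed Ada-LISTA Convergence Guarantee).** *Let $D$ have at most $m$ atoms, let $\tilde\mu(D)\le\mu$ with $\mu>0$, and let $s\mu\le1/100$. There are signs and a partition into*
$$J\le\lceil C\,m\mu^4s^2\ln m\rceil$$
*parts with the following property. Set $\theta_{2t}=2^{-t}/20$ and $\theta_{2t+1}=2.1\,\theta_{2t}$. Let $y=Dx^*+e$ with $x^*\in\mathcal X_s$, and put $\zeta=\max_j\|D^TW_je\|_\infty$.*

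*For every $t$ with $2^{-t}\ge50\zeta$, all iterates and summands in the first $2t$ steps of (2) are supported in $\operatorname{Supp}(x^*)$, and*
$$\|x_{2t}-x^*\|_\infty\le2^{-t}.$$
*If $J=1$, the same holds for (3). The same weights serve every dictionary obtained from $D$ by permuting, negating or deleting atoms.*

Next we show that this many weights are necessary. The proof is in Appendix B.

**Theorem 2 (Too Few Weights).** *Let $C\ln^3m\le s\le\sqrt n$. There is a dictionary $D$ of at most $m$ unit-norm atoms in $\mathbb R^n$, with $\tilde\mu(D)\le C\sqrt{\ln m/n}$, for which the following holds. Every support-preserving wrapped network, of any depth, with*
$$1\le J\le\frac{c\,m s^2}{n^2\ln^4m}$$
*weights returns $\hat x=0$ for some $x^*\in\mathcal X_s$ with $\|x^*\|_\infty=1$.*

To combine the two bounds, consider all dictionaries, in any dimension, with at most $m$ unit-norm atoms and $\tilde\mu\le\mu$. Let $J^*(m,\mu,s)$ be the least $J\ge1$ such that each of them has a support-preserving wrapped network with $J$ weights and $\|\hat x-x^*\|_\infty\le1/2$ on $\mathcal X_s$.

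**Corollary 1 (Number of Weights).** *For $C\ln^3m\le s\le1/(100\mu)$,*
$$\frac{c\,m\mu^4s^2}{\ln^6m}\ \le\ J^*(m,\mu,s)\ \le\ \lceil C\,m\mu^4s^2\ln m\rceil .$$

The upper bound is Theorem 1. The lower bound is Theorem 2 with $n=\lceil C^2\ln m/\mu^2\rceil$.

In particular, Ada-LISTA with weights shared across layers has a threshold at $m\approx1/(\mu^4s^2)$. Below it, the single-weight scheme reaches both of ALISTA's conclusions on every dictionary with $s\tilde\mu\le1/100$. Above it, there are such dictionaries on which no choice of weights, step sizes, thresholds or depth does so.

A trained network may well produce false positives, so one may ask whether the gap is due to forbidding them. To address this, give every layer its own weights and arbitrary momentum:
$$h_{k+1}=\mathcal S_{\theta_k}\big(p_k+D^T(U_ky-V_kDz_k)\big),\qquad 0\le k<K. \tag{4}$$
Here $h_0=0$ and $U_k,V_k\in\mathbb R^{n\times n}$. The vectors $p_k,z_k$ and the output $\hat x$ are linear combinations of earlier hidden vectors, with learned scalar coefficients. Appendix C proves the following.

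**Theorem 3 (Depth With False Positives).** *Let $m\ge n^5$ and $C\le s\le c\,(n/\ln^2m)^{1/3}$. There is a dictionary $D$ of at most $m$ atoms in $\mathbb R^n$, with norms in $[1/2,2]$ and $s\tilde\mu(D)\le1/100$, such that every network (4) with $K\le s/4$ satisfies at least one of the following:*

1. *For some $x^*\in\mathcal X_s$, a hidden vector has more than $m/n^4$ nonzero entries.*
2. *For some $x^*\in\mathcal X_s$, the error is $\|\hat x-x^*\|_2>\tfrac12\|x^*\|_2\ge c$.*

On this dictionary ALISTA has $\ell_\infty$ error at most $50^{-k}$ after $k$ layers, with $s$-sparse iterates. Taking $m=n^{40}$, for example, Ada-LISTA needs $\tilde\Omega(n^{1/3})$ layers to reach a small constant error, even with $m^{0.9}$ active atoms per layer.

## 4. Related Work

**Learned solvers.** Linear convergence without false positives was proved for dictionary-specific networks by Chen et al. (2018), Liu et al. (2019) and Zarka et al. (2020). Liu et al. also bound from below the rate of support-preserving networks whose $n\times m$ weights are unrestricted. Dual dictionaries appear earlier, for greedy methods, in Schnass and Vandergheynst (2008).

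The closest results to ours are Theorems 1 and 2 of Aberdam et al. (2020), which assume that $D^TW^TD$ is near the identity. Massoli et al. (2024) likewise work with the coherence of the effective matrix. HyperLISTA (Chen et al., 2021) adopts $A=WD$ with $W\succeq0$ and reports numerically that little is lost. Our Theorem 1 derives the weights from $\tilde\mu(D)$ alone. To our knowledge, Theorem 2 is the first lower bound on the number of such weights.

**Preconditioning.** Cahill, Chen and Wang (2016) constructed matrices with the null space property that no left preconditioner turns into a good restricted isometry. Their result separates two matrix conditions. Theorem 2 starts from the stronger coherence hypothesis, rules out the networks themselves, and determines how many matrices close the gap.

**Matrix–vector complexity.** Query lower bounds for linear systems and matrix games were proved by Braverman et al. (2020), Dereziński, Epperly and Meyer (2026), and Wu and Fang (2026). In those results the algorithm is fixed before the matrix is drawn. In Theorem 3 the weights are chosen afterwards.

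**Borrowed ideas.** The weights in Definition 1 are outer-product memories (Kohonen, 1972) with random signs. Steps of both signs are classical in Richardson iteration for indefinite systems. The induction in Appendix A follows the pattern of Zarka et al. and Aberdam et al.

Lemma 1 is a simple form of a bound of Adamczak et al. (2011). Lemma 3 uses a Kashin representation (Lyubarskii & Vershynin, 2010) and Maurey's sampling argument. Lemma 4 adapts the argument of Braverman et al. to two-sided products. The parameter count in Appendix C follows Bartlett, Maiorov and Meir (1998).

## 5. An Explicit Example

Theorem 1 goes beyond the earlier guarantees already at $m=2n$. For even $n$, let $(u_i)$ be the standard basis. Let $(w_i)$ be the columns of $\begin{pmatrix}0&F\\F&0\end{pmatrix}$, where $F$ is the orthogonal DCT matrix of order $n/2$. Then $u_i^Tw_i=0$ and $|u_i^Tw_j|\le2/\sqrt n$. Define
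$$d_i^\pm=\frac{3u_i\pm w_i}{\sqrt{10}},\qquad a_i^\pm=\frac{\sqrt{10}}2\Big(\frac{u_i}3\pm w_i\Big).$$
These dual vectors show that $\tilde\mu(D)\le4/\sqrt n$. By Theorem 1, iteration (3) converges linearly without false positives for all $s\le c\sqrt{n/\ln n}$.

Now take any $W$ and put $G=D^TW^TD$. The $2n$ diagonal entries of $G$ sum to $2\operatorname{tr}W$. The $2n$ entries that pair $d_i^+$ with $d_i^-$ sum to $\frac85\operatorname{tr}W$. So if the diagonal is within $\epsilon_d$ of $1$, the largest off-diagonal magnitude $\bar\mu$ is at least $\frac45(1-\epsilon_d)$.

The thresholds of Aberdam et al. require $\epsilon_d+s\bar\mu<1/2$. This fails for every $W$, even at $s=1$.

## 6. Conclusions

In the worst case, one Ada-LISTA weight serves about $1/(\mu^4s^2)$ atoms without false positives. Indefinite weights and alternating steps reach this capacity, and depth cannot raise it by more than logarithmic factors. This is consistent with the experiments on Gaussian dictionaries, which are already incoherent at $W=I$.

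Our bounds leave a polylogarithmic gap, and Theorem 2 does not cover $s<C\ln^3m$. Theorem 1 does not apply to the two-matrix scheme, whose recurrent weight is semidefinite. Theorem 3 has no matching upper bound here, and it does not cover networks with dense hidden layers. All results concern the existence of weights, not their training.

## A. Proof of Theorem 1

**Choice of the weights.** Let $b=\max\{1,\lfloor(20000\,s^2\mu^4\ln m)^{-1}\rfloor\}$. Partition the atoms into $J\le\lceil m/b\rceil$ sets of size at most $b$. This $J$ satisfies the stated bound. Write $G_{li}=a_l^Td_i$ and $H_j=D^TW_jD$, so that
$$(H_j)_{ii'}=\sum_{l\in T_j}\epsilon_lG_{li}G_{li'} .$$
The terms with $l\in\{i,i'\}$ contribute $\epsilon_i\mathbf 1_{i\in T_j}$ if $i=i'$, and at most $2\mu$ in magnitude otherwise. Each remaining term is at most $\mu^2$ in magnitude.

If $b=1$, the remainder is at most $\mu^2\le1/(50s)$. Otherwise draw the signs independently and uniformly. By Hoeffding's inequality, the remainder exceeds $\mu^2\sqrt{8b\ln m}\le1/(50s)$ in magnitude with probability at most $2m^{-4}$. There are at most $m^3$ triples $(j,i,i')$, so some choice of signs gives
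$$\big|(H_j)_{ii'}-\epsilon_i\mathbf 1_{i=i'\in T_j}\big|\le2\mu+\frac1{50s}\le\frac1{25s}\qquad\text{for all }j,i,i'. \tag{5}$$
We use nothing else about $D$. Property (5) survives permuting, negating and deleting atoms.

**One step.** Let $S=\operatorname{Supp}(x^*)$ and $\gamma=(-1)^k$. Suppose that $v=x^*-x_k$ is supported in $S$, that $\|v\|_\infty\le E$, that $\zeta\le E/100$, and that $\theta_k=E/20$. By (5),
$$\big(\gamma D^TW_j(y-Dx_k)\big)_i=\gamma\epsilon_iv_i\mathbf 1_{i\in T_j}+\xi_{ji},\qquad|\xi_{ji}|\le\frac E{25}+\zeta\le\theta_k .$$
So entry $i$ of the $j$th summand in (2) vanishes unless $i\in S\cap T_j$. Since $|\mathcal S_\theta(a+\xi)-a|\le2\theta$ whenever $|\xi|\le\theta$,
$$|x^*_i-x_{k+1,i}|\le|1-\gamma\epsilon_i|\,|v_i|+E/10. \tag{6}$$
In (3) the argument of the threshold is $x_{k,i}+\gamma\epsilon_iv_i+\xi_{1i}$. This gives the same support statement and the same bound (6).

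**Induction.** The hypothesis is that $x_{2t}$ is supported in $S$ and has error at most $E=2^{-t}$. It holds for $t=0$. Suppose that it holds for $t$ and that $2^{-t-1}\ge50\zeta$, so that $\zeta\le E/100$.

After the step with $\gamma=1$, the error is at most $0.1E$ where $\epsilon_i=1$, and at most $2.1E$ where $\epsilon_i=-1$. Apply (6) again, with $\gamma=-1$ and with $2.1E$ in place of $E$. The two bounds become $0.41E$ and $0.21E$. Both are below $E/2$. ∎

## B. Proof of Theorem 2

Put $L=\ln m$ and $N=\lfloor m/3\rfloor$. We may assume that the range of $J$ is nonempty. By the choice of constants in the theorem, $N/(nL)$ and $n/L^6$ then exceed any absolute constant that we need.

**The dictionary.** For $\ell\in[N]$, draw independent, uniformly distributed orthonormal triples $(u_\ell,w_\ell,w'_\ell)$ in $\mathbb R^n$. With $\eta=1/\sqrt{10}$, group $\ell$ consists of the unit vectors
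$$d_\ell^\pm=\eta(3u_\ell\pm w_\ell),\qquad d^0_\ell=\eta(3w_\ell+w'_\ell).$$
The signal $w_\ell=(d_\ell^+-d_\ell^-)/(2\eta)$ uses the first two atoms, but it correlates three times as strongly with the third.

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent vectors in the unit ball of a Euclidean space, with $\mathbb E\exp(|\langle X_\ell,z\rangle|/\lambda)\le2$ for all unit $z$. With probability at least $0.99$, for every $z$ and every positive $\delta\ge16\lambda L\|z\|$,*
$$\#\{\ell:|\langle X_\ell,z\rangle|>\delta\}\le4\|z\|^2/\delta^2 .$$

*Proof.* Fix distinct indices $\ell_1,\dots,\ell_k$ and signs. Let $S_j$ be the signed sum of the first $j$ vectors. Put $\xi_j=|\langle X_{\ell_j},S_{j-1}\rangle|/\|S_{j-1}\|$, with $\xi_j=0$ if $S_{j-1}=0$.

Successive conditioning gives $\mathbb E\exp(\sum_j\xi_j/\lambda)\le2^k$. Hence $\sum_j\xi_j\le4\lambda kL$ except with probability $2^km^{-4k}$. There are at most $(2N)^k$ choices for each $k$, so with probability at least $0.99$ this holds for all of them.

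Expanding the squares, $M=\max_j\|S_j\|$ satisfies $M^2\le k+8\lambda kLM$. Thus $M\le\sqrt k+8\lambda kL$. If $k$ indices have $|\langle X_\ell,z\rangle|>\delta$, take the signs of these inner products. Then
$$k\delta\le\|z\|M\le\|z\|\sqrt k+k\delta/2,$$
which is the claim. ∎

**Lemma 2.** *There is an absolute constant $C_0$ such that, with positive probability, all of the following hold.*

(a) $\tilde\mu(D)\le C_0\sqrt{L/n}$.

(b) *For every unit $v$, at least $N/5$ groups have $|v^Tw_\ell|>1/(2\sqrt n)$, and the same holds with $d^+_\ell$ in place of $w_\ell$. Also $\sum_\ell(v^Tw_\ell)^2\le2N/n$.*

(c) *If $\|D^Tv\|_\infty\le1$, at most $C_0nL$ groups have $\max_\pm|v^Td_\ell^\pm|>1-1/L$.*

(d) *If $\delta\ge C_0L/\sqrt n$ and $\|v\|_2\le1$, at most $4/\delta^2$ groups have $|v^Tw_\ell|>\delta$.*

(e) *If $\delta\ge C_0L/\sqrt n$, $\operatorname{tr}Z=0$ and $\|Z\|_F^2\le20n$, at most $240n/\delta^2$ groups $\ell$ contain an atom $d$ with $|d^TZw_\ell|>\delta$.*

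*Proof.* Let $\xi$ be uniform on the sphere, and let $p(t)=\Pr(|\xi_1|>t)$. We use the standard bound $p(t)\le2e^{-nt^2/2}$. The density of $\xi_1$ is proportional to $(1-t^2)^{(n-3)/2}$ and is at most $\sqrt{n/(2\pi)}$.

(a) Take the dual basis of each group within its three-dimensional span. These dual vectors have bounded norms and are independent of the other groups. The tail bound and a union bound over pairs give (a).

(b) The sets $H=\{\xi:|v^T\xi|>t\}$ form a class of VC dimension $O(n)$. By the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1), $N$ independent uniform points satisfy, with probability at least $0.99$ and for all such $H$,
$$\tfrac12N\Pr(H)-CnL\ \le\ \#\{\text{points in }H\}\ \le\ 2N\Pr(H)+CnL. \tag{7}$$
Apply this to each of the families $(w_\ell)$, $(d_\ell^+)$ and $(d^-_\ell)$. Since $p(1/(2\sqrt n))\ge1/2$, the counts in (b) follow. The last claim follows from the bound $\sqrt N+C\sqrt n$ on the norm of a matrix with independent isotropic subgaussian rows (Vershynin, 2018, Theorem 4.6.1), applied to the rows $\sqrt n\,w_\ell^T$.

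(c) Let $v\ne0$ and $t=1/\|v\|_2$. No atom has correlation above $t$ with $v/\|v\|_2$, so (7) gives $p(t)\le p_0:=2CnL/N<1$. Define $t_0$ by $p(t_0)=p_0$. Then $t\ge t_0$, and the tail bound gives $nt_0^2\le2L$.

On the interval $[(1-1/L)t_0,(1+1/L)t_0]$, the logarithm of the density varies by $O(nt_0^2/L)=O(1)$. Comparing the two halves of this interval gives $p((1-1/L)t_0)=O(p_0)$. The upper bound in (7) now yields (c).

(d) Apply Lemma 1 to $X_\ell=w_\ell$, with $\lambda=C/\sqrt n$.

(e) Let $G$ be an $n\times3$ standard Gaussian matrix. In the decomposition $G=Q(G^TG)^{1/2}$, the frame $Q$ is uniform and independent of $G^TG$. Moreover,
$$\lambda_{\min}(G^TG)\,\|Q^TZQ\|\le\|G^TZG\|.$$
For traceless $Z$, the nine entries of $G^TZG$ are centered Gaussian quadratic forms of variance at most $2\|Z\|_F^2$. Their $L^q$ norms are therefore at most $Cq\|Z\|_F$ for all $q\ge1$. By independence and $\mathbb E\lambda_{\min}(G^TG)\ge cn$, the $L^q$ norm of $\|Q^TZQ\|$ is at most $Cq\|Z\|_F/n$.

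So Lemma 1 applies in the space of traceless matrices, with $\lambda=C/n$, to the traceless parts of $d^+_\ell w_\ell^T$. It applies in the same way to $d_\ell^-w_\ell^T$ and $d_\ell^0w_\ell^T$. Each application contributes at most $80n/\delta^2$ groups.

The failure probabilities in (a)–(e) sum to less than one. ∎

Fix a dictionary as in Lemma 2. For matrices $U_1,\dots,U_J$ and $x\ne0$, define
$$M(x)=\max_j\max_i|d_i^TU_jDx|,\qquad M_{\rm on}(x)=\max_j\max_{i\in\operatorname{Supp}(x)}|d_i^TU_jDx|.$$

**Lemma 3.** *If $J\le c\,ms^2/(n^2L^4)$ and the $U_j$ are not all zero, some $s$-sparse $x\neq0$ has $M_{\rm on}(x)<M(x)$.*

*Proof.* **Normalization.** By (b), the atoms span $\mathbb R^n$. Scale the matrices by a common factor so that $\max_{i,j}\|U_j^Td_i\|_2=1$. Let $q=U_{j_0}^Td_{i_0}$ attain this maximum. By (b), $\sum_\ell d_\ell^+(d_\ell^+)^T\succeq\frac N{20n}I$, and hence $\|U_j\|_F^2\le20n$ for all $j$. Set
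$$r=\lfloor s/2\rfloor,\qquad\Delta=\frac r{20\sqrt n},\qquad\delta=\frac\Delta{C_1L^2}.$$
We choose $C_1$ large first, then the constant in $s\ge CL^3$, and then $c$. For any prescribed absolute constant $\kappa>0$, this ensures
$$\frac{C_0L}{\sqrt n}\le\delta\le\frac1L,\qquad\frac{Jn}{\delta^2N}\le\kappa. \tag{8}$$

**Discarding groups.** Write $U_j=\tau_jI+Z_j$ with $Z_j$ traceless. Discard group $\ell$ if, for some $j$, either

- one of its atoms $d$ has $|d^TZ_jw_\ell|>\delta$, or
- $\max_\pm|(d_\ell^\pm)^TU_jq|>1-1/L$.

We have $\|Z_j\|_F\le\|U_j\|_F$ and $\|D^TU_jq\|_\infty\le1$. By (c), (e) and (8), the number of discarded groups is at most $J(240n/\delta^2+C_0nL)\le N/10$. Let $\mathcal I$ be the set of remaining groups.

**The trace.** Let $\tau=\max_j|\tau_j|$. Take $\ell\in\mathcal I$, and let $x$ be the $2$-sparse representation of $w_\ell$. Then $M_{\rm on}(x)\le\eta\tau+\delta$, while the atom $d_\ell^0$ gives $M(x)\ge3\eta\tau-\delta$. If $\eta\tau>\delta$, we are done. Otherwise,
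$$|(d^\pm_\ell)^TU_jw_\ell|\le2\delta\qquad\text{for all }j\text{ and all }\ell\in\mathcal I. \tag{9}$$

**A sparse signal aligned with $q$.** Consider the convex set
$$\Big\{\frac1{|\mathcal I|}\sum_{\ell\in\mathcal I}\alpha_\ell w_\ell:\ |\alpha_\ell|\le1\Big\}.$$
Its support function at a unit vector $v$ is $|\mathcal I|^{-1}\sum_{\ell\in\mathcal I}|v^Tw_\ell|$. At least $N/10$ of the groups counted in (b) lie in $\mathcal I$, so this is at least $1/(20\sqrt n)$. The set therefore contains $q/(20\sqrt n)$. Fix coefficients $\alpha_\ell$ that represent this point.

Draw $\ell_1,\dots,\ell_r$ independently and uniformly from $\mathcal I$, and put
$$y=\sum_{k=1}^r\alpha_{\ell_k}w_{\ell_k}.$$
Then $y=Dx$, where $x$ is supported on the atoms $d^\pm_{\ell_k}$. There are at most $s$ of these.

**Concentration.** Fix $g$ with $\|g\|_2\le1$, and let $Y_k=\alpha_{\ell_k}g^Tw_{\ell_k}$. By (b), (d) and (8),
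$$\mathbb EY_k=\frac{g^Tq}{20\sqrt n},\qquad\mathbb EY_k^2\le\frac3n,\qquad\Pr(|Y_k|>\delta)\le\frac5{\delta^2N}\le\frac{5\kappa}{Jn}.$$
Consider a sum of at most $r$ of these variables. By Cauchy–Schwarz, replacing each $Y_k$ by $Y_k\mathbf 1_{|Y_k|\le\delta}$ changes the mean of the sum by at most $r\sqrt{15\kappa}/n\le\Delta/(8L)$.

By Bernstein's inequality, the truncated sum deviates from its mean by more than $\Delta/(8L)$ with probability at most
$$2\exp\big(-c'\min\{r/L^2,\ C_1L\}\big)\le m^{-3},$$
where $c'>0$ is a numerical constant. So the original sum is within $\Delta/(4L)$ of its mean, except with probability $5\kappa r/(Jn)+m^{-3}$.

Apply this to $g=q$ and the full sum. Apply it also, for each $k$, each $j$ and each sign, to $g=U_j^Td^\pm_{\ell_k}$ and the sum without its $k$th term, conditionally on $\ell_k$. There are at most $3Jr$ applications. Their failure probabilities total at most $15\kappa r^2/n+3Jr/m^3<1$. Fix an outcome in which none fails.

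**Comparison.** The first application gives
$$M(x)\ge q^Ty\ge\Delta-\frac\Delta{4L}.$$
In the others, $|g^Tq|\le1-1/L$ because $\ell_k$ was not discarded, and the omitted term is at most $2\delta$ by (9). Hence
$$M_{\rm on}(x)\le\Big(1-\frac1L\Big)\Delta+\frac\Delta{4L}+2\delta<\Delta-\frac\Delta{4L}.\qquad∎$$

**Proof of the theorem.** Consider a support-preserving network with weights $W_1,\dots,W_J$.

First, $\theta_k=0$ forces $\gamma_kW_{j(k)}=0$. Otherwise, take the first $k$ that violates this and an atom $d$ with $W_{j(k)}d\ne0$. On a sufficiently small multiple of $d$, we have $h_0=\dots=h_k=0$. By (b), $h_{k+1}$ then has at least $N/5>1$ nonzero entries, which contradicts support preservation.

Let $U_j=\lambda_jW_j$, where $\lambda_j$ is the largest value of $|\gamma_k|/\theta_k$ over layers with $j(k)=j$ and $\theta_k>0$. Set $\lambda_j=0$ if there is no such layer. As long as all earlier hidden vectors vanish,
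$$h_{k+1}=\mathcal S_{\theta_k}(\gamma_kD^TW_{j(k)}y).$$
So all hidden vectors vanish on the input $Dx$ exactly when $M(x)\le1$.

If every $U_j$ is zero, we are done. Otherwise take $x$ from Lemma 3, scaled so that $\|x\|_\infty=1$. Suppose that $M(x)>1$, and choose $\lambda\in(0,1]$ with
$$\lambda M_{\rm on}(x)\le1<\lambda M(x).$$
For the representation $\lambda x\in\mathcal X_s$, some hidden vector is nonzero, and the first such vector vanishes on $\operatorname{Supp}(x)$. This contradicts support preservation. Hence $M(x)\le1$, and the output for $x^*=x$ is zero. ∎

## C. Proof of Theorem 3

The dictionary will consist of many blocks, each hiding a linear system. A fixed network cannot solve such a system, and the weights have too few parameters to adapt to all of them.

**Lemma 4.** *Let $B$ be an $s\times s$ standard Gaussian matrix with $s\ge C$, and let $x=B^{-1}e_1$, where $e_1$ is the first standard basis vector. Suppose a deterministic algorithm makes at most $s/2$ adaptive products with $B$ or $B^T$ and returns $\hat x$. Then $\|\hat x-x\|_2>\frac12\|x\|_2$ with probability at least $10^{-3}$.*

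*Proof.* After each product $Bv$, also reveal $B^T(Bv)$. Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors multiplied by $B$ and by $B^T$, respectively, so that $B\mathcal V\subseteq\mathcal U$. Add products with $B^T$ until $\dim\mathcal U=\lfloor s/2\rfloor$.

Each answer is a linear function of $B$, chosen from the earlier answers. So, given the transcript, $P_{\mathcal U^\perp}B$ restricted to $\mathcal V^\perp$ is still a standard Gaussian map.

Almost surely $B$ is invertible. The space $\mathcal E=\ker(P_{\mathcal U}B)$ is determined by the transcript, has dimension $s'=\lceil s/2\rceil$, and meets $\mathcal V$ only at zero. Let $H$ be the restriction of $P_{\mathcal U^\perp}B$ to $P_{\mathcal V^\perp}\mathcal E$, written in orthonormal bases determined by the transcript. Then $H$ is an $s'\times s'$ standard Gaussian matrix, independent of the transcript. For $v\in\mathcal E$ we have $Bv=HP_{\mathcal V^\perp}v$, so
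$$\sigma_{\min}(B)\le\sigma_{\min}(H).$$

Edelman (1988) proved that, for a standard Gaussian matrix of order $k\to\infty$, $\Pr(\sqrt k\,\sigma_{\min}\le t)\to1-e^{-t-t^2/2}$. With $\beta=0.01$ and $s$ large, it follows that
$$\Pr\big(\sigma_{\min}(H)\le\beta/\sqrt s\big)\ge\beta/2,\qquad\Pr\big(\sigma_{\min}(B)\le\beta/\sqrt s\big)\le2\beta .$$

The number $1/\|x\|_2$ is the distance from the first row of $B$ to the span of the others, so it is distributed as $|\mathcal N(0,1)|$. Thus $\Pr(\|x\|_2\le2)>0.6$. We may assume that the failure probability is at most $0.1$, and then $\Pr(\|\hat x\|_2\le3)\ge1/2$. By independence, with probability at least $\beta/4$ we have both $\|\hat x\|_2\le3$ and $\sigma_{\min}(B)\le\beta/\sqrt s$.

On this event, success implies $\|x\|_2\le6$. It then implies $|u_1|\le6\beta/\sqrt s$, where $u$ is the left singular vector for $\sigma_{\min}(B)$. Up to sign, $u$ is uniform and independent of the singular values, and $\Pr(|u_1|\le6\beta/\sqrt s)\le6\beta$. So the failure probability is at least $\beta/4-2\beta\cdot6\beta>10^{-3}$. ∎

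**The dictionary.** For a large absolute constant $\Lambda$, let $\mathcal G$ be the event that

- the columns of $B/\sqrt s$ have norms in $[1/2,2]$,
- $1/\Lambda\le\|B^{-1}e_1\|_2\le\Lambda$, and
- the rows of $B^{-1}$ have norms at most $\Lambda\sqrt{\ln s}$.

We claim that $\Pr(\mathcal G)\ge1-5\cdot10^{-4}$ for large $s$. The first two conditions follow from Gaussian tail bounds and the distribution of $\|B^{-1}e_1\|_2$.

For the third, let $\Sigma$ hold the singular values of $B$, and put $\phi=\|B^{-1}\|_F/\sqrt s$. Given $\Sigma$, each row norm is distributed as $\|\Sigma^{-1}\xi\|_2$ with $\xi$ uniform on the sphere. By concentration on the sphere, it is at most $C\phi\sqrt{\ln s}$ except with probability $s^{-2}$. By the Paley–Zygmund inequality, it is at least $\phi/2$ with conditional probability at least $c$. Unconditionally it is distributed as $1/|\mathcal N(0,1)|$, so $\Pr(\phi>t)\le C/t$. The claim follows.

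Let $N=\lfloor m/s\rfloor$. For $\ell\in[N]$, draw independently a uniform $n\times s$ orthonormal frame $Q_\ell$ and a Gaussian matrix $B_\ell$ conditioned on $\mathcal G$. Block $\ell$ of $D$ is $Q_\ell B_\ell/\sqrt s$.

The dual block $\sqrt s\,Q_\ell B_\ell^{-T}$ is biorthogonal to it, and its columns have norms at most $\Lambda\sqrt{s\ln s}$. By the spherical tail bound, with probability at least $0.9$,
$$s\tilde\mu(D)\le Cs\sqrt{s\ln s\,\ln m/n}\le1/100. \tag{10}$$
Let $x^{(\ell)}\in\mathcal X_s$ equal $B_\ell^{-1}e_1/\Lambda$ on block $\ell$ and zero elsewhere. Its Euclidean norm is at least $\Lambda^{-2}$. Its signal $y_\ell=Q_\ell e_1/(\Lambda\sqrt s)$ does not depend on $B_\ell$. We say that a run on $y_\ell$ *fails* if $\|\hat x-x^{(\ell)}\|_2>\frac12\|x^{(\ell)}\|_2$.

**Fixed weights.** We may take $K=\lfloor s/4\rfloor$, since shorter networks are a special case. Let $t=\lceil C_2K^2n^2\ln m\rceil$ for a large constant $C_2$. The hypotheses give $t\le N$.

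For a set $T$ of $t$ blocks and $\ell\in T$, let $D^{T,\ell}$ be $D$ with the blocks in $T\setminus\{\ell\}$ deleted. The parameters of (4) define a network on this dictionary as well.

Condition on the blocks outside $T$, and fix the parameters. The run on $(y_\ell,D^{T,\ell})$ then depends only on $(Q_\ell,B_\ell)$. It does so in the same way for every $\ell\in T$, because (4) commutes with permutations of the atoms. Given $Q_\ell$, the run uses at most $2K\le s/2$ products with $B_\ell$ or $B_\ell^T$. By Lemma 4, it fails with probability at least $10^{-3}-\Pr(\mathcal G^c)\ge5\cdot10^{-4}$.

**All weights at once.** The network has $P\le4Kn^2$ real parameters. By Warren's theorem (1968), $M\ge P$ polynomials of degree at most $d$ in $P$ variables have at most $(CdM/P)^P$ sign patterns.

Fix $2t$ inputs. Once the threshold branches in the first $k$ layers are fixed, the entries of $h_k$ are polynomials of degree at most $2k$ in the parameters. The branches in the next layer are decided by at most $4tm$ polynomials of degree at most $2K$. Failure is decided at the end by $2t$ polynomials of degree at most $4K+2$. So the number of failure patterns is at most
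$$\Pi=(CKtm)^{P(K+1)}\le m^{CK^2n^2}.$$
The inequality of Vapnik and Chervonenkis (1971) bounds the probability of a uniform deviation larger than $\varepsilon$ by $4\Pi e^{-\varepsilon^2t/8}$. Take $\varepsilon=4\cdot10^{-4}$ and $C_2$ large. Then, with probability at least $0.9$, every network fails on $(y_\ell,D^{T,\ell})$ for at least $10^{-4}t$ of the indices $\ell\in T$. Call such a set $T$ *hard*.

By Markov's inequality, we can fix $D$ so that (10) holds and at least half of all sets $T$ are hard.

**Returning to the full dictionary.** Take a network for which the first alternative of the theorem does not hold. Choose $T$ uniformly, and then $\ell\in T$ uniformly. The network fails on $(y_\ell,D^{T,\ell})$ with probability at least $10^{-4}/2$.

The run on $(y_\ell,D)$ has nonzero hidden entries in at most $Km/n^4$ blocks. Given $\ell$, each other block lies in $T$ with probability at most $t/N$. So the probability that the run touches $T\setminus\{\ell\}$ is at most
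$$\frac{Km}{n^4}\cdot\frac tN\le\frac{Cs^4\ln m}{n^2}<\frac{10^{-4}}2 .$$
When it does not, the deleted coordinates vanish throughout. By induction over the layers, the runs on $D$ and on $D^{T,\ell}$ then coincide. Hence the network fails on $(y_\ell,D)$ for some $\ell$, which is the second alternative. ∎
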